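\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\fs}{\mathfrak s}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title[Partition function of singular Mallows models]{On the partition function of singular Mallows models with several permutations}
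\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $w$ be a nonnegative $r$-dimensional array of order $n$ whose hyperplane sums equal one. Its permanent is the partition function of a Mallows model on $r-1$ permutations. For $r=2$ and smooth costs, Pal conjectured and Tripathi proved that the normalized permanent converges to the inverse square root of a Fredholm determinant. We treat every fixed $r$, assuming only that the two-dimensional marginals of $w$ are $O(1/n)$ and have a spectral gap. The array may be supported on just $n^2$ cells. Up to an explicit additive error, the normalized permanent is the product of a determinant factor, an exponential factor, and a series indexed by the approximate characters of $w$. When the series consists of exact characters, either the permanent vanishes by divisibility or the formula has relative error $O(1/n)$.

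As an application, any two orthogonal Latin squares of order $n$ have a common partial transversal of size $n-O(\log^3n)$. Also, for fixed $r\ge3$, every Steiner system $S(2,r,v)$ has a matching that misses $O(v^{1-1/\lfloor (r-1)/2\rfloor}\log^3v)$ points. For $r\ge4$ this improves the bounds from the nibble method by a power of $v$.
\end{abstract}
\maketitle

\section{Introduction}
Fix $r\ge2$ and write $\mathfrak S_n$ for the symmetric group. A cost $c:[n]^r\to(-\infty,\infty]$ defines a Gibbs measure on $\mathfrak S_n^{r-1}$ with partition function
\begin{equation}\label{eq:model}
\sum_{\sigma_2,\dots,\sigma_r\in\mathfrak S_n}\ \prod_{i=1}^n\exp\bigl(-c(i,\sigma_2(i),\dots,\sigma_r(i))\bigr).
\end{equation}
For $r=2$ this is a Mallows model~\cite{Mal} with an additive cost. When the cost is sampled from a fixed continuous function, Mukherjee~\cite{Muk} found the exponential growth rate of~\eqref{eq:model}. Pal~\cite{Pal} interpreted this rate through entropic optimal transport. He conjectured that, for smooth costs, the remaining factor is given by a Fredholm determinant attached to the optimal coupling, the Schr\"odinger bridge. Tripathi~\cite{Tri} proved the conjecture by rescaling the kernel to a doubly stochastic matrix and applying McCullagh's formula for the permanent~\cite{McC}. Further proofs cover block constant costs~\cite{OS} and $C^1$ costs~\cite{DLP}.

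In all these works the bridge has a bounded density. For $r\ge3$ this hypothesis has two readings. One can bound the joint density. When it is bounded above and below, Barvinok and Samorodnitsky~\cite{BS} determined the partition function up to a polynomial factor. Alternatively, one can bound only the densities of pairs of coordinates. The bridge may then be singular, like the uniform measure on $\{x+y+z\equiv0\}$, and~\eqref{eq:model} counts objects such as transversals of Latin squares. A determinant alone cannot be the answer here: the cyclic Latin square of even order has uniform pair marginals and no transversal. This paper finds the formula that replaces Pal's under the second reading.

\subsection{Setup and the main results}
Let $V=V_1\sqcup\dots\sqcup V_r$, where each part has $n$ vertices, and let $N=rn$. A \emph{cell} is a set with one vertex in each part, and a \emph{matching} is a set of disjoint cells. An \emph{array} $w$ assigns a number $w_e$ to each cell. Put
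\[
w(S)=\sum_{e\supseteq S}w_e,\qquad \per(w)=\sum_M\prod_{e\in M}w_e,
\]
where $M$ runs over the matchings that cover $V$. We call $w$ \emph{stochastic} if $w(v)=1$ for every vertex $v$. If the weights $\ee^{-c}$ can be rescaled to a stochastic array $w_e=\exp(-c(e)-\sum_{v\in e}a_v)$, then $w$ is the discrete Schr\"odinger bridge and~\eqref{eq:model} equals $\exp(\sum_va_v)\per(w)$. We normalize by the constant array $J_e=n^{1-r}$:
\[
D(w)=\frac{\per(w)}{\per(J)},\qquad \per(J)=\Bigl(\frac{n!}{n^n}\Bigr)^{r-1}.
\]
Fix constants $C_0\ge1$ and $0<\gamma\le1$.

\begin{assumption}[Bounded pair marginals]\label{ass:pair}
The array $w$ is nonnegative and stochastic, and $w(u,v)\le C_0/n$ for all $u\ne v$.
\end{assumption}

Let $T=T_w$ be the $V\times V$ matrix with zero diagonal and entries $w(u,v)$ elsewhere. Let $H\subset\mathbb C^V$ consist of the vectors that sum to zero on each part. If $w$ is stochastic, then $T$ preserves $H$.

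\begin{assumption}[Spectral gap]\label{ass:gap}
We have $I+T\succeq\gamma I$ on $H$.
\end{assumption}

For $r=2$ this is the spectral gap condition of~\cite{Pal,Tri}. We call $w$ \emph{admissible} if it satisfies both assumptions. The analytic part of our formula is
\begin{equation}\label{eq:F}
\cF(w)=\det(I+T|_H)^{-1/2}\exp\Bigl(\frac12\sum_{|S|\ge3}(-1)^{|S|}w(S)^2\Bigr).
\end{equation}
We will see that it is bounded away from $0$ and $\infty$.

To describe the arithmetic part, write $\phi^S=\prod_{v\in S}\phi_v$ and
\[
Q(\phi)=Q_w(\phi)=\sum_ew_e\phi^e,\qquad \psi_v=\frac{\partial Q}{\partial\phi_v},\qquad X(\phi)=\prod_{a=1}^r\frac1n\sum_{v\in V_a}\phi_v.
\]
Vectors are multiplied entrywise. Let $\TT$ be the unit circle. The \emph{defect} of $\chi\in\TT^V$ is
\[
\Delta(\chi)=n-\Re Q(\chi)=\frac12\sum_ew_e|\chi^e-1|^2.
\]
We call $\chi$ a \emph{character} if $\Delta(\chi)=0$. It is \emph{trivial} if it is also constant on each part. By Lemma~\ref{lem:sep} below, there are small constants $c_0,\tau_0>0$ such that
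\[
\chi\sim\chi'\iff|X(\bar\chi\chi')|>1-c_0
\]
is an equivalence relation on $\{\Delta\le\tau_0n\}$ with finitely many compact classes. Choose a minimizer of $\Delta$ in each class, taking $\one$ in its own class. The resulting set $\cX$ is the set of \emph{approximate characters}. For $\chi\in\cX$ put
\[
\fs(\chi)=\ee^{(r-1)\Delta(\chi)}\prod_{v\in V}\psi_v(\chi).
\]
The same lemma gives $|\fs(\chi)|\le\ee^{-\Delta(\chi)}$. For a character, $\fs(\chi)=\bar\chi^V$.

\begin{theorem}\label{thm:main}
Uniformly over admissible arrays, as $n\to\infty$,
\[
D(w)=\cF(w)\sum_{\chi\in\cX}\fs(\chi)+O\Bigl(\sum_{\chi\in\cX}\Bigl(\frac1n+\sqrt{\frac{\Delta(\chi)}n}\Bigr)\ee^{-\Delta(\chi)/2}\Bigr).
\]
The implied constant depends only on $r$, $C_0$ and $\gamma$.
\end{theorem}

For $r=2$ the gap gives $\Delta(\chi)\ge\gamma n(1-|X(\chi)|)$. Only $\chi=\one$ then contributes, and we recover McCullagh's formula for matrices with entries $O(1/n)$. For $r\ge3$ put
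\[
s=\lfloor(r-1)/2\rfloor,\qquad \ell_n=n^{1-1/s}\log^3n.
\]

\begin{corollary}\label{cor:exact}
Let $r\ge3$. There is $K=K(r,C_0,\gamma)$ with the following property. Let $w$ be admissible, and suppose that every $\chi\in\cX$ has $\Delta(\chi)=0$ or $\Delta(\chi)\ge K\ell_n$. Let $\Gamma$ be the finite group of characters modulo trivial ones. If $\chi^V=1$ for all $\chi\in\Gamma$, then
\[
D(w)=|\Gamma|\,\cF(w)\bigl(1+O(n^{-1})\bigr),
\]
and otherwise $D(w)=0$. In particular, $D(w)=\cF(w)(1+O(n^{-1}))$ for every admissible $w$ with $w\ge tJ$ entrywise, where $t=K\ell_n/(c_0n)$.
\end{corollary}

The last statement has a combinatorial consequence that needs no hypothesis on characters.

\begin{theorem}\label{thm:match}
Let $r\ge3$. The support of every admissible array contains a matching of size $n-O(\ell_n)$. In particular:
\begin{enumerate}
\item any $r-2$ mutually orthogonal Latin squares of order $n$ have a common partial transversal of size $n-O_r(\ell_n)$;
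\item every Steiner system $S(2,r,v)$ has a set of disjoint blocks covering all but $O_r(\ell_v)$ points.
\end{enumerate}
For $r=4$ we have $\ell_n=\log^3n$.
\end{theorem}

The closest predecessors of Theorem~\ref{thm:main} in the singular case are due to Eberhard, Manners and Mrazovi\'c. They counted transversals of group tables~\cite{EMM1,EMM2} and of quasirandom Latin squares~\cite{EMM3}. For a Latin square~\eqref{eq:F} equals $\ee^{-1/2}$, which is their constant, and their arithmetic factor corresponds to $|\Gamma|$.

In the two special cases of Theorem~\ref{thm:match} with $r\ge4$, the nibble of Alon, Kim and Spencer~\cite{AKS} leaves $O(n^{1-1/(r-1)})$ vertices uncovered. Kang, K\"uhn, Methuku and Osthus~\cite{KKMO} gained a small power, and theirs is the best earlier bound known to us. For $r=3$, Montgomery~\cite{Mon} obtained a bounded remainder in both cases, which is stronger than our bound.

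\begin{remark}
The error in Theorem~\ref{thm:main} is additive. When the series nearly cancels, the theorem gives only an upper bound. In particular, it does not decide whether every Latin square of odd order has a transversal.
\end{remark}

The main new step is Proposition~\ref{prop:loc}. We split a perfect matching into two random halves and a small remainder. An entropy bound of the type in~\cite{LL,Lur} controls the generating function of one half in $L^2$, and the remainder concentrates the resulting integral near the approximate characters. This loses a factor $\ee^{o(n)}$. We remove the loss with a hierarchy of exact identities, in the spirit of the loop equations for random matrices~\cite{BoG}.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:match}}
This section derives the theorems from two lemmas and three propositions that are established in Section~\ref{sec:rest}. Throughout, $w$ is admissible, $n$ is large, and all estimates are uniform in $w$. The letter $C$ denotes constants that depend on $r,C_0,\gamma$ but not on the auxiliary parameters chosen below. We write $w^x$ for the array $(w_ex^e)_e$.

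\begin{lemma}[Separation]\label{lem:sep}
There are $c_0,\tau_0>0$ for which the following hold.
\begin{enumerate}
\item If $\chi\in\TT^V$ and $|X(\chi)|>1-c_0$, then $\norm{\chi-\lambda}_2\le C\sqrt{\Delta(\chi)}$ for some trivial character $\lambda$.
\item The relation $\sim$ is an equivalence relation on $\{\Delta\le\tau_0n\}$ with compact classes, and $\log|\cX|\le Cn^{1-1/r}\log n$.
\item For $\chi\in\cX$, the numbers $d_v=1-\chi_v\psi_v(\chi)$ lie in $[0,1]$. They satisfy $2d_v=\sum_{e\ni v}w_e|\chi^e-1|^2$ and $\sum_vd_v=r\Delta(\chi)$.
\end{enumerate}
\end{lemma}

The next lemma extends the rescaling step of~\cite[Lemma 2.1]{Tri} to complex arrays.

\begin{lemma}[Stochastic perturbation]\label{lem:scale}
Let $\tilde w$ be a complex array with $\sum_{e\ni u,v}|\tilde w_e|\le2C_0/n$ for $u\ne v$, and with $\norm{T_{\tilde w}-T_w}\le\gamma/4$. If $q=\max_v|\tilde w(v)-1|$ is small enough, then $\tilde w^{\one+h}$ is stochastic for some $h$ with $\norm h_\infty\le Cq$. If $\tilde w$ is real, so is $h$.
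\end{lemma}

For a polynomial $P$ and any array $w'$, define
\[
\av P_{w'}=\frac{[\phi^V]\,P\ee^{Q_{w'}}}{\per(J)}.
\]
Then $D(w)=\av1_w$, and monomials that are not squarefree are sent to zero. Let $\norm P_1$ be the sum of the absolute values of the coefficients of $P$.

Let $\TT_2=\{\phi:|\phi_v|=2\text{ for all }v\}$. The \emph{test polynomials} are the $\psi_v$ and the polynomials $X(\bar\chi\phi)$ with $\chi\in\cX$. There are $\ee^{o(n)}$ of them. Let $\cG_\tau$ be the set of $\phi\in\TT_2$ that have a \emph{witness}, meaning some $\chi'\in\TT^V$ with $\Delta(\chi')\le\tau n$ and $|P(\phi)-P(\chi')|\le\tau$ for every test polynomial $P$.

\begin{proposition}[Localization]\label{prop:loc}
There are $\theta>0$ and $\Lambda\ge2$, depending only on $r,C_0,\gamma$, with the following property. For all $\delta,\tau\in(0,1)$ and $L\ge1$ there is $\kappa_0>0$ such that, whenever $1\le j\le\kappa_0n$ and
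\[
\deg P\le Lj,\qquad\norm P_1\le R,\qquad|P|\le\delta^jR\ \text{ on }\cG_\tau,
\]
we have $|\av{P\phi^U}_w|\le\Lambda^{|U|}\delta^{\theta j}R\,\ee^{o(n)}$ for all $U\subseteq V$.
\end{proposition}

We use this to build a polynomial partition of unity. Let
\[
\vartheta_j(y)=\sum_{i>j}\binom{2j+1}iy^i(1-y)^{2j+1-i}.
\]
Then $\vartheta_j(y)+\vartheta_j(1-y)=1$, and $|\vartheta_j(y)|\le(8|y|)^j$ for $|y|\le1/2$. Also $\norm{\vartheta_j(Y)}_1\le C^j$ for any polynomial $Y$ with $\norm Y_1\le2$.

Fix positive parameters in the order
\[
\delta,\quad1/L,\quad\tau_1,\quad\kappa,\quad\varepsilon,\quad\varepsilon_1,\quad\eta,\quad\tau,
\]
each small enough in terms of those before it, with $L$ an integer. The constants implied by $O(\cdot)$ may depend on all of these except $\tau$. Set
\[
k=\lfloor\kappa n\rfloor,\qquad\Theta=\vartheta_k(X^L).
\]
Suppose that $\phi\in\cG_{\tau_1}$ has witness $\chi'$, and that $\chi\in\cX$ has $\Delta(\chi)\le\tau_1n$. The function $\sqrt\Delta$ is subadditive under products, so $\Delta(\bar\chi\chi')\le4\tau_1n$. By Lemma~\ref{lem:sep}(1), $X(\bar\chi\phi)$ is within $C\sqrt{\tau_1}$ of $1$ if $\chi\sim\chi'$. Otherwise it has modulus at most $1-c_0+\tau_1$. The choice of $L$ and $\tau_1$ therefore gives
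\begin{equation}\label{eq:cut}
|y-X(\bar\chi\phi)|\le\tau_1\ \Longrightarrow\ |y^L-1_{\chi\sim\chi'}|\le\delta\ \text{ and }\ |\vartheta_j(y^L)-1_{\chi\sim\chi'}|\le(8\delta)^j.
\end{equation}

Call a complex array $w'$ a \emph{perturbation} of $w$ if it is stochastic, $|w'_e|\le2w_e$ for all $e$, and $\sum_{e\ni v}|w'_e-w_e|\le\varepsilon$ for all $v$. Then $\norm{T_{w'}-T_w}\le r\varepsilon$, so the eigenvalues of $I+T_{w'}|_H$ have positive real part. We define $\cF(w')$ using their principal square roots.

\begin{proposition}[The principal term]\label{prop:prin}
Let $w'$ be a perturbation of $w$. Then $\av\Theta_{w'}=\cF(w')(1+O(n^{-1}))$. For $1\le j\le k$ and disjoint cells $g_1,\dots,g_j$,
\begin{equation}\label{eq:diff}
\Bigl|\Bigl\langle\Theta\prod_{i=1}^j(\phi^{g_i}-1)\Bigr\rangle_{w'}\Bigr|\le C(Cj/n)^{\max(1,j/r)}+C\ee^{-k}.
\end{equation}
Moreover, $|\log\cF(w)|\le C$ and $|\log\cF(w')-\log\cF(w)|\le\frac Cn\sum_e|w'_e-w_e|$.
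\end{proposition}

Twisting by $\chi$ reduces the other classes to the principal one. Some care is needed because $\psi_v(\chi)$ can be small, or zero, at a few vertices.

\begin{lemma}[Contribution of one class]\label{lem:one}
Let $\chi\in\cX$ and $\Delta=\Delta(\chi)\le\tau n$. There is $z=z(\chi)\in\mathbb C^V$ with $\norm{z-\one}_\infty\le1/2$ and $\norm{z-\one}_1=O(\Delta)$ such that
\[
\av{\Theta\bigl(\phi/(\chi z)\bigr)}_w=\cF(w)\fs(\chi)+O\Bigl(\bigl(n^{-1}+\sqrt{\Delta/n}\bigr)\ee^{-\Delta/2}+\ee^{-k/2}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $A=\{v:d_v>\varepsilon_1\}$, so that $|A|\le r\Delta/\varepsilon_1$. Put $\tilde w_e=w_e$ if $|e\cap A|=1$, and $\tilde w_e=w_e\chi^e$ otherwise. Assumption~\ref{ass:pair} gives
\[
\tilde w(v)=1-d_v1_{v\notin A}+O(\Delta/n),\qquad\sum_e\tilde w_e=n-\Delta+\sum_{v\in A}d_v+O(\Delta^2/n).
\]
Let $x_v=(1-d_v1_{v\notin A})^{-1}$. Since $\norm{x-\one}_1=O(\Delta)$, expanding $x^e$ around $\one$ gives
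\[
\tilde w^x(v)=1+O(\Delta/n),\qquad\sum_e\tilde w^x_e=n+(r-1)\Delta+O(\Delta^2/n).
\]
By Lemma~\ref{lem:sep}(3), $\sum_{e\ni v}|\tilde w^x_e-w_e|\le C\sqrt{\varepsilon_1}+O(\tau)$ for every $v$. Lemma~\ref{lem:scale} now provides $z=x(\one+h)$ with $\norm h_\infty=O(\Delta/n)$ such that $w'=\tilde w^z$ is a perturbation of $w$. Its total weight is $n$, so $\sum_vh_v=-(r-1)\Delta+O(\Delta^2/n)$. Hence
\begin{equation}\label{eq:zV}
\frac1{z^V}=\ee^{(r-1)\Delta+O(\Delta^2/n)}\prod_{v\notin A}(1-d_v).
\end{equation}
Also $\sum_e|w'_e-w_e|=O(\sqrt{n\Delta})$, so $\cF(w')=\cF(w)(1+O(\sqrt{\Delta/n}))$.

For $v\in A$ let $P_v=\sum_{e\cap A=\{v\}}w_e(\chi^e-1)z^e\phi^e$. Then $Q_{w^{\chi z}}=Q_{w'}+\sum_{v\in A}P_v$, and $\phi_v$ divides $P_v$. Rescaling the variables, we obtain
\begin{equation}\label{eq:twist}
\av{\Theta\bigl(\phi/(\chi z)\bigr)}_w=\frac{\bar\chi^V}{z^V}\Bigl\langle\Theta\prod_{v\in A}(1+P_v)\Bigr\rangle_{w'}.
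\end{equation}
Note that $1+P_v(\one)=1-d_v+O(\Delta/n)$.

We claim that, for $A'\subseteq A$ of size $j\ge1$,
\begin{equation}\label{eq:bad}
\Bigl\langle\Theta\prod_{v\in A'}(P_v-P_v(\one))\Bigr\rangle_{w'}=O\bigl(n^{-1}(16\eta)^j+C^j\ee^{-k}\bigr).
\end{equation}
Choose cells $e_v\ni v$ independently with probabilities $w_e$. The left side has modulus at most $4^j$ times the expectation of $\Xi=|\langle\Theta\prod_{v\in A'}(\phi^{e_v}-1)\rangle_{w'}|$ on the event that each $e_v$ meets $A$ only in $v$. Since $|A|=O(\tau n)$, the bound~\eqref{eq:diff} for $i$ cells is $O(n^{-1}\eta^i+\ee^{-k})$ when $1\le i\le|A|$. This handles the case of disjoint cells.

Suppose instead that $b\ge1$ of the cells meet an earlier one. Then at most $2b$ cells meet any other cell. Expand their factors, discard the monomials that are not squarefree, and write each remaining $\phi^e$ as $1+(\phi^e-1)$. This gives $\Xi=O(\eta^j(3/\eta)^{2b}+3^j\ee^{-k})$. The case has probability at most $\binom jb(Cj/n)^b$, and summing over $b$ proves~\eqref{eq:bad}.

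Summing~\eqref{eq:bad} over $A'$ shows that the bracket in~\eqref{eq:twist} equals
\[
\cF(w')\prod_{v\in A}(1-d_v)+O\Bigl(\frac{1+\Delta^2}n\prod_{v\in A}(1-d_v+17\eta)+C^{|A|}\ee^{-k}\Bigr).
\]
Multiply by~\eqref{eq:zV}. We have $\fs(\chi)=\bar\chi^V\ee^{(r-1)\Delta}\prod_v(1-d_v)$, and
\[
\ee^{(r-1)\Delta}\prod_{v\in V}(1-d_v+17\eta1_{v\in A})\le\ee^{-\Delta+17\eta|A|}\le\ee^{-0.9\Delta}.
\]
Finally $\ee^{O(\Delta^2/n)}\le\ee^{0.1\Delta}$ and $\ee^{O(\Delta)}\le\ee^{k/2}$, because $\tau$ is small. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cX'=\{\chi\in\cX:\Delta(\chi)\le\tau n\}$. For $\chi\in\cX'$ put $Y_\chi=X(\phi/(\chi z(\chi)))^L$. Then $\norm{Y_\chi}_1\le2$, and~\eqref{eq:cut} applies with $y=X(\phi/(\chi z(\chi)))$.

A witness for a point of $\cG_\tau$ is equivalent to exactly one element of $\cX'$. So the polynomial $P=1-\sum_{\chi\in\cX'}\vartheta_j(Y_\chi)$ satisfies $|P|\le(8\delta)^j\ee^{o(n)}$ on $\cG_\tau$, while $\norm P_1\le C^j\ee^{o(n)}$. We may assume $C\delta^\theta\le1/\ee$. Proposition~\ref{prop:loc} then gives $|\av P_w|\le\ee^{-j+o(n)}$ for $j=\lfloor\kappa'n\rfloor$, where $\kappa'\in(0,\kappa)$ is small in terms of $\tau$.

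The same proposition, applied with $\cG_{\tau_1}$, gives
\[
|\av{\vartheta_{j+1}(Y_\chi)-\vartheta_j(Y_\chi)}_w|\le\ee^{-j+o(n)}\qquad(\lfloor\kappa'n\rfloor\le j<k).
\]
Therefore $D(w)$ differs from $\sum_{\chi\in\cX'}\av{\vartheta_k(Y_\chi)}_w$ by an exponentially small amount. Now apply Lemma~\ref{lem:one}. The terms $\fs(\chi)$ with $\chi\notin\cX'$ sum to at most $\ee^{o(n)-\tau n}$ in modulus. All the exponentially small errors are absorbed by the term $1/n$ that comes from $\chi=\one$.
\end{proof}

The applications require a better bound on the number of approximate characters.

\begin{proposition}\label{prop:count}
If $r\ge3$, then at most $\exp(C\ell_n)$ elements of $\cX$ have defect at most $n/\log^3n$.
\end{proposition}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For large $K$, Proposition~\ref{prop:count} and Lemma~\ref{lem:sep}(2) show that the sum of $\ee^{-\Delta(\chi)/2}$ over the $\chi\in\cX$ of positive defect is $O(1/n)$. By Lemma~\ref{lem:sep}(1), the other elements of $\cX$ are in bijection with $\Gamma$. This gives the formula. For a character we have $\per(w)=\per(w^\chi)=\chi^V\per(w)$, which gives the vanishing. Finally, if $w\ge tJ$, then $\Delta(\chi)\ge tn(1-\Re X(\chi))\ge c_0tn$ for every $\chi\in\cX\setminus\{\one\}$.
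\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
The arrays $w_t=(1-t)w+tJ$ are admissible for $0\le t\le1$. Write $\per(w_t)=\sum_ja_jt^j(1-t)^{n-j}$ according to the number of factors taken from $J$. Here $a_j\ge0$. If the largest matching in the support of $w$ has size $n-j_0$, then $a_j=0$ for $j<j_0$, and hence
\[
\per(w_{2t})\ge2^{j_0}(1-2t)^n\per(w_t)\qquad(0\le t\le1/2).
\]
Take $t=K\ell_n/(c_0n)$. By Corollary~\ref{cor:exact} the two permanents have bounded ratio, so $j_0=O(\ell_n)$.

A family of $r-2$ mutually orthogonal Latin squares defines $n^2$ cells, consisting of a row, a column and the symbols in that position. Give each of them weight $1/n$. Then $T|_H=0$, and (1) follows.

For (2), let $n=\lfloor v/r\rfloor$ and $p=(r-2)!/r^{r-2}$. Colour the points independently and uniformly with $r$ colours. Join two points if their block carries all the colours. Each point has $(p+o(1))n$ neighbours of each other colour. Two points of the same colour have $(p^2+o(1))n$ common neighbours of each other colour. By the bounded differences inequality, these statements fail with probability smaller than any power of $1/v$. They therefore hold for some colouring in which every class has at least $n$ points, since that event has probability at least $v^{-O(1)}$.

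Discard the fewer than $r$ extra points, and give weight $1/(pn)$ to each remaining block that carries all the colours. This array $\tilde w$ has $\tilde w(u)=1+o(1)$ for every $u$, and the neighbour counts give $\norm{T_{\tilde w}-T_J}=o(1)$. Lemma~\ref{lem:scale}, applied with $J$ in place of $w$, rescales it to an admissible array with the same support and with constants depending only on $r$.
\end{proof}

\section{Remaining proofs}\label{sec:rest}
Let $H^+=H\oplus\mathbb C\one$, the space of vectors with equal sums on all parts. For a stochastic array, $(I+T)\one=r\one$, and $I+T$ vanishes on the orthogonal complement of $H^+$. Thus Assumption~\ref{ass:gap} holds on all of $H^+$.

\subsection{Towards the proofs of Lemmas~\ref{lem:sep} and~\ref{lem:scale}}
The gradient $\psi=(\psi_v)_v$ takes few essentially different values. This property is central in~\cite{CD}, and the sampling argument is familiar from~\cite{KT}.

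\begin{lemma}\label{lem:net}
The set $\{\psi(y):\norm y_\infty\le2\}$ contains an $\ell^1$-net of radius $o(n)$ and size at most $\exp(Cn^{1-1/r}\log n)$.
\end{lemma}

\begin{proof}
Let $p=n^{-1/r}$. Independently for each $v$, put $y'_v=y_v/p$ with probability $p$, and $y'_v=0$ otherwise. Then $\E\psi_v(y')=\psi_v(y)$. The pairs of monomials of $\psi_v$ that share a variable have total weight at most $C/n$, so the variance is at most $Cp^{1-r}/n=o(1)$. Some $y'$ with at most $3pN$ nonzero entries therefore has $\norm{\psi(y')-\psi(y)}_1=o(n)$. This remains true after rounding the entries to precision $n^{-2}$. Count the rounded vectors, and keep one $y$ for each that occurs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
(1) Let $\mu_a$ be the mean of $\chi$ on $V_a$, and put $x_v=\chi_v/\mu_a-1$ for $v\in V_a$. Then $x\in H$, $\norm x_\infty\le3$, and $\norm x_2^2=n\sum_a(|\mu_a|^{-2}-1)\le Cc_0n$. Writing $x(e)=\sum_{v\in e}x_v$ and $X=X(\chi)$, we have
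\[
|\chi^e/X-1-x(e)|\le C\sum_{u\ne v\in e}|x_u||x_v|.
\]
In $L^2(w)$ the right side has norm at most $C\norm x_2^2/\sqrt n$. The function $x(e)$ is orthogonal to constants, and its squared norm is $\av{x,(I+T)x}\ge\gamma\norm x_2^2$. Hence
\[
\sqrt\gamma\,\norm x_2\le C\sqrt{\Delta(\chi)}+C\norm x_2^2/\sqrt n.
\]
For small $c_0$ this gives $\norm x_2^2\le C\Delta(\chi)$. It follows that $1-|\mu_a|\le C\Delta(\chi)/n$. Comparing $\chi^e$ with $1$ and with $X$ in $L^2(w)$ gives $|X-1|\le C\sqrt{\Delta(\chi)/n}$. So $(\mu_a)_a$ is within $C\sqrt{\Delta(\chi)/n}$ of a tuple of unimodular numbers with product one.

(2) By (1), related points differ by at most $C\sqrt{\tau_0n}$ in $\ell^2$, up to a trivial character. This gives transitivity for small $\tau_0$. The classes are relatively open in a compact set, so they are compact and finite in number.

To count them we first prove (3). Changing one coordinate of $\chi\in\cX$ so as to lower $\Delta$ would not leave its class. Hence $\chi_v\psi_v(\chi)=|\psi_v(\chi)|$. Now (3) follows from $d_v=\sum_{e\ni v}w_e(1-\chi^e)$.

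In particular $\norm{\psi(\chi)-\bar\chi}_1\le r\tau_0n$. Distinct elements of $\cX$ are at $\ell^1$-distance at least $c_0n$, so their images under $\psi$ are $c_0n/2$-separated. Lemma~\ref{lem:net} completes the proof of (2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
The map $\Psi(h)=(\tilde w^{\one+h}(v)-1)_v$ sends $H^+$ to itself. Its derivative at zero is $B=\operatorname{diag}(\tilde w(v))+T_{\tilde w}$, which is within $\gamma/2$ of $I+T_w$. So $\norm x_2\le C\norm{Bx}_2$ on $H^+$. Since $\norm{T_{\tilde w}x}_\infty\le C\norm x_2/\sqrt n$, we also have $\norm x_\infty\le C\norm{Bx}_\infty$ there. In the supremum norm, the second derivative of $\Psi$ is bounded by $C$ on the unit ball. Thus $h\mapsto h-B^{-1}\Psi(h)$ is a contraction of a ball of radius $Cq$ in $H^+$, and its fixed point is the required vector.
\end{proof}

\subsection{Towards the proof of Proposition~\ref{prop:loc}}
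For $W\subseteq V$, let $\per(W)$ be the total weight of the matchings with union $W$, and let $t(W)=\sum_{e\subseteq W}w_e$.

\begin{lemma}\label{lem:ent}
For $0<\lambda\le2^r$ we have $\lambda^{|W|/r}\per(W)\le\exp(\lambda t(W)-|W|+o(n))$. In particular, $\av{\phi^U}_w\le\exp(C|U|^2/n+o(n))$.
\end{lemma}

\begin{proof}
We may assume $|W|=rm>0$. Build a random matching by repeatedly choosing a cell inside the uncovered part of $W$, with probability proportional to its weight. An ordering of a matching $M$ with union $W$ and positive weight appears with probability $\prod_{e\in M}w_e/\prod_jt_j$. Here $t_j$ is the weight of the cells inside the union of its last $j$ cells.

The cells that contain two vertices of a single cell of $M$ have total weight at most $C$. So for a uniform ordering of $M$ we have $\E t_j\le(j/m)^rt'+C$, where $t'=t(W)+\sqrt n$. The probabilities sum to at most one, and Jensen's inequality gives
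\[
\per(W)\le\frac1{m!}\prod_{j=1}^m\bigl((j/m)^rt'+C\bigr)\le\frac{(t')^m}{m!}\Bigl(\frac{m!}{m^m}\Bigr)^r\exp\bigl(Cm(t')^{-1/r}\bigr).
\]
Now use Stirling's formula and $(\lambda t')^m/m!\le\ee^{\lambda t'}$. The last assertion follows from $t(V\setminus U)\le n-|U|+C|U|^2/n$ and $\per(J)=\ee^{n-N+o(n)}$.
\end{proof}

For $0<\beta<1$, put $a=(1-\beta)/2$ and $\Phi(W)=2^ra\,t(W)-|W|-an+N/2$.

\begin{lemma}\label{lem:chaos}
There is $\theta_0>0$ with the following property. Let $M$ be a matching with union $V\setminus U$. Keep each of its cells independently with probability $a$, and let $W$ be the union of those kept. Then $\E\ee^{\theta_0\Phi(W)}\le\exp(Cb^2/n+o(n))$, where $b=\beta n+|U|$.
\end{lemma}

\begin{proof}
Let $\sigma=2\cdot1_W-\one$. Since $2^rt(W)=Q(\one+\sigma)$,
\[
\Phi(W)=a\sum_{|S|\ge2}w(S)\sigma^S-\frac\beta2\sum_v\sigma_v.
\]
Call the cells of $M$ and the vertices of $U$ \emph{blocks}. The signs are constant on blocks and independent between blocks. The absolute values of their means sum to at most $b$ over the blocks. By Cauchy--Schwarz we can treat the two terms separately, and Hoeffding's lemma handles the second.

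In the first term, the sets $S$ with two vertices in one block contribute at most $C$. Colour the blocks independently and uniformly with three colours. For any other $S$, consider the event that its first vertex has colour $1$, its second has colour $2$, and the rest have colour $3$. This event has probability $3^{-|S|}$. Insert its indicator multiplied by $3^{|S|}$, apply Jensen's inequality, and condition on the colouring and on the signs of colour $3$.

It remains to bound $\E\exp(t\sum_i\sigma_iy_i)$ for a small constant $t$. Here $y_i=\sum_jA_{ij}\sigma_j$ with $|A_{ij}|\le C/n$, and $i,j$ run over the blocks of colours $1,2$ respectively. Let $Y=\max_i|y_i|$. Hoeffding's lemma in the $\sigma_i$ gives the bound
\[
\E\exp(tbY+t^2NY^2/2)\le\ee^{b^2/N}\E\ee^{t^2NY^2}.
\]
Each $y_i$ has mean at most $Cb/n$ in modulus and is sub-Gaussian with variance proxy $C/n$. So $\E\ee^{t^2Ny_i^2}\le2\ee^{Cb^2/n}$ for small $t$. Sum over $i$.
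\end{proof}

Let $\mu$ be the uniform probability measure on $\TT_2$. Call a set $\mathcal B\subseteq\TT_2$ \emph{rare} if, for some $c>0$ independent of $n$ and $w$,
\[
\int_{\mathcal B}|F|^2\,d\mu\le\ee^{-cn}\int|F|^2\,d\mu\qquad\text{for every multi-affine polynomial }F.
\]
A union of $\ee^{o(n)}$ rare sets with a common $c$ is rare.

\begin{lemma}\label{lem:rare}
For every $\alpha>0$, the set $\{\Re Q>(1+\alpha)n\}$ is rare. For every $\tau>0$ there is $\alpha>0$ such that $\{\Re Q\ge(1-\alpha)n\}\setminus\cG_\tau$ is rare.
\end{lemma}

\begin{proof}
Normalize $\int|F|^2d\mu=1$.

\emph{Step 1: linear forms.} On the circle of radius $2$, the compression of multiplication by $\Re(g\phi)$ to the span of the orthonormal pair $1,\phi/2$ has eigenvalues $\pm|g|$. So for $|g|\le1$, the compression of $\ee^{\Re(g\phi)}$ has norm at most $1+|g|+C|g|^2$. Taking tensor products, we get for $\norm g_\infty\le1$ that
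\[
\int\ee^{\Re\sum_vg_v\phi_v}|F|^2\,d\mu\le\exp\bigl(\norm g_1+C\norm g_2^2\bigr).
\]
Apply this to small multiples of the points of the net in Lemma~\ref{lem:net}, restricted to one part. By Markov's inequality, outside a rare set we have
\begin{equation}\label{eq:lin}
\Re\sum_{v\in V_i}\phi_v\psi_v(y)\le\sum_{v\in V_i}|\psi_v(y)|+\alpha n\qquad(1\le i\le r,\ \norm y_\infty\le2).
\end{equation}

\emph{Step 2: rounding.} Fix $\phi$ satisfying~\eqref{eq:lin}. Recall that $Q(y)=\sum_{v\in V_i}y_v\psi_v(y)$, where these $\psi_v$ do not involve the variables of $V_i$. Suppose $y$ agrees with $\phi$ on $V_i$. By~\eqref{eq:lin}, replacing each $y_v$, $v\in V_i$, by the conjugate phase of $\psi_v(y)$ lowers $\Re Q$ by at most $\alpha n$. Rounding the parts in turn produces $\phi=y^0,y^1,\dots,y^r=\chi\in\TT^V$. Since $\Re Q(\chi)\le n$, we get $\Re Q(\phi)\le(1+r\alpha)n$. As $\alpha$ is arbitrary, this proves the first assertion.

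Suppose also that $\Re Q(\phi)\ge(1-\alpha)n$. Then $\Delta(\chi)\le C\alpha n$. Put $g_v=\psi_v(y^{i-1})$ for $v\in V_i$. Both $\Re\sum_{V_i}\phi_vg_v$ and $\sum_{V_i}|g_v|$ are at least $(1-C\alpha)n$. Let $S=\{v\in V_i:|g_v|>1\}$. Set $y^i$ to zero on $V_i\setminus S$, which makes $Q$ equal to $\sum_S|g_v|$, and round the remaining parts. The final value of $Q$ has modulus at most $|S|$. Hence $\sum_S(|g_v|-1)\le r\alpha n$.

It follows that $\norm{g-\bar\chi}_1\le C\alpha n$, and therefore
\begin{equation}\label{eq:align}
\Re\sum_v\bar\chi_v\phi_v\ge N-\alpha'n,\qquad\alpha'=C\alpha.
\end{equation}
By Lemma~\ref{lem:net}, the vectors $\chi$ that arise in this way contain an $\ell^1$-net of radius $C\alpha n$ and size $\ee^{o(n)}$. After increasing $C$, we may take $\chi$ from this fixed net.

\emph{Step 3: $\chi$ is a witness.} Fix $\chi$ in the net and a test polynomial $P$. It suffices to show that, for small $\alpha$, the set where~\eqref{eq:align} holds and $|P(\phi)-P(\chi)|>\tau$ is rare. The functions
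\[
b_S=\prod_{v\in S}\frac{1-\bar\chi_v\phi_v/2}{\sqrt2}\prod_{v\notin S}\frac{1+\bar\chi_v\phi_v/2}{\sqrt2}\qquad(S\subseteq V)
\]
form an orthonormal basis of the multi-affine polynomials. Split $F=F_1+F_2$ according as $|S|\le\alpha'n$ or $|S|>\alpha'n$.

For $0<t<1$, the compression of $\exp(t\Re\sum_v\bar\chi_v\phi_v)$ is diagonal in this basis. Its eigenvalue on $b_S$ is at most $\exp(t(N-2|S|)+Ct^2n)$. So the integral of $|F_2|^2$ over the set~\eqref{eq:align} is at most $\exp(-t\alpha'n+Ct^2n)$. This is exponentially small for small $t$.

By Cauchy--Schwarz, $|F_1|^2\le\sum_{|S|\le\alpha'n}|b_S|^2$. Each $|b_S|^2d\mu$ is a product probability measure, under which $\phi_v$ has mean $-\chi_v$ on $S$ and $\chi_v$ off $S$. The polynomial $P$ is multi-affine, and changing one variable changes it by at most $C/n$. Its mean is thus within $C\alpha'\le\tau/2$ of $P(\chi)$. By bounded differences, $|P-P(\chi)|>\tau$ has probability at most $4\ee^{-\tau^2n/C}$. For small $\alpha$ this outweighs the number of sets $S$.
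\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
We allow $j$ to be any positive real. By rescaling $P$, $j$ and $L$, we may then assume $R=1$ and $\delta=1/\ee$. Take $\alpha=\alpha(\tau)$ from Lemma~\ref{lem:rare}, and define $\beta$ by $\beta n=(L+1)j/\alpha$. For small $\kappa_0$ we have $\beta<1$.

Write $\ee^Q=\ee^{\beta Q}(\ee^{aQ})^2$. We replace each factor $\ee^{aQ}$ by the truncated multi-affine part
\[
F=\sum_{W:\,\Phi(W)\le j/4}a^{|W|/r}\per(W)\,\phi^W.
\]
Consider first the error made in $[\phi^V]\phi^{U'}\ee^Q$. Label the cells of a matching independently by $1,2,0$, with probabilities $a,a,\beta$. The error is the weighted sum, over matchings with union $V\setminus U'$, of the probability that $\Phi>j/4$ for the union of the cells labelled $1$ or of those labelled $2$. The sets $U'$ arising from $P\phi^U$ have size at most $|U|+Lj$. By Lemmas~\ref{lem:ent} and~\ref{lem:chaos}, the total error in $\av{P\phi^U}_w$ is at most
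\[
\exp\bigl(-\theta_0j/4+C(\beta n+Lj+|U|)^2/n+o(n)\bigr)\le\ee^{C|U|-\theta_0j/8+o(n)},
\]
provided that $\kappa_0$ is small.

For the main part, Lemma~\ref{lem:ent} with $\lambda=2^ra$ and Parseval's identity give
\[
\int|F|^2d\mu\le2^N\exp\bigl(2an-N+j/2+o(n)\bigr).
\]
We may assume $F\ne0$. Let $\nu$ be the probability measure proportional to $|F|^2d\mu$. Cauchy's formula on $\TT_2$ yields
\[
\frac{|[\phi^V]P\phi^U\ee^{\beta Q}F^2|}{\per(J)}\le2^{|U|}\ee^{j/2+o(n)}\int|P|\,\ee^{\beta(\Re Q-n)}\,d\nu.
\]
On $\TT_2$ we have $|P|\le2^{Lj}$ and $|Q|\le2^rn$. We split the integral into three regions.
\begin{itemize}
\item Where $\Re Q<(1-\alpha)n$, the integrand is at most $\ee^{-j}$.
\item On the part of $\cG_\tau$ where $\Re Q\le n+\alpha n/(4L+4)$, it is at most $\ee^{-3j/4}$.
\item The rest of the torus is rare. It contributes at most $2^{Lj}\ee^{2^r\beta n-cn}\le\ee^{-j}$ for small $\kappa_0$.
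\end{itemize}
The main part is therefore at most $2^{|U|}\ee^{-j/4+o(n)}$. Take $\theta=\min(1/4,\theta_0/8)$.
\end{proof}

\subsection{Towards the proof of Proposition~\ref{prop:prin}}
Let $w'$ be a perturbation of $w$, and in this subsection write $T=T_{w'}$. Let $\Pi$ be the orthogonal projection onto $H^+$. Let $G$ be the inverse of $I+T$ on $H^+$, extended by zero. It is symmetric, $\norm G\le2/\gamma$, and $G=\Pi-T\Pi+TGT$. Consequently,
\begin{equation}\label{eq:G}
|(G-I)_{uv}|\le C/n\qquad\text{for all }u,v.
\end{equation}

Call $U\subseteq V$ \emph{balanced} if it meets all parts in equally many vertices. A function $Z$ on balanced sets extends linearly to polynomials in the $\phi^e$: we set $Z(\phi^U)=Z(U)$, and we send monomials that are not squarefree to zero. Define
\[
M_j=\max\Bigl|Z\Bigl(\prod_{i=1}^j(\phi^{g_i}-1)\Bigr)\Bigr|,\qquad E_j=\max\Bigl|Z(U)-\sum_{e\ni v,\ e\cap U=\emptyset}w'_eZ(U\cup e)\Bigr|.
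\]
The first maximum is over disjoint cells $g_1,\dots,g_j$. The second is over balanced $U$ with $|U|\le rj$ and over $v\notin U$. Put $M_i=0$ for $i<0$.

\begin{lemma}\label{lem:rec}
There is $C_1=C_1(r,C_0,\gamma)\ge1$ such that, for every $Z$ and $1\le j\le n/2$,
\[
M_j\le C_1\Bigl(M_{j+1}+\frac jn\max_{j-r\le i\le j}M_i+2^jE_j\Bigr).
\]
\end{lemma}

\begin{proof}
Let $B$ denote the expression in parentheses. Fix disjoint cells $g_1,\dots,g_{j-1}$ with union $A$. Put $P=\prod_i(\phi^{g_i}-1)$ and $y(e)=Z(P(\phi^e-1))$. For $v\notin A$ we have $|\sum_{e\ni v}w'_ey(e)|\le2^jE_j$.

If such a cell $e$ meets $g_i$, then the factor $\phi^{g_i}-1$ in $P\phi^e$ can be replaced by $-1$. This happens for at most $r-1$ indices, so $|y(e)|\le3\max_{j-r\le i\le j}M_i$. The cells through $v$ that meet $A$ have total absolute weight at most $Cj/n$. Hence
\begin{equation}\label{eq:harm}
\Bigl|\sum_{e\ni v,\ e\cap A=\emptyset}w'_ey(e)\Bigr|\le CB\qquad(v\notin A).
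\end{equation}

Next we show that $y$ is nearly additive on the cells that avoid $A$. If two such cells $e,f$ are disjoint, then $y(e)+y(f)$ is within $M_{j+1}$ of $Z(P(\phi^{e\cup f}-1))$, which depends only on $e\cup f$. Let $u,u'\notin A$ lie in one part, and let $p$ consist of one vertex outside $A$ from each other part. Then $y(p\cup u)-y(p\cup u')$ changes by at most $2M_{j+1}$ when $p$ is replaced by a disjoint tuple. Passing through a third tuple, it changes by at most $4M_{j+1}$ in general.

Fix a cell $o$ that avoids $A$, and let $o[v]$ be obtained from it by substituting $v$ in its part. Put $x_v=y(o[v])-(1-1/r)y(o)$ for $v\notin A$, and $x_v=0$ for $v\in A$. Changing one coordinate at a time gives
\[
\Bigl|y(e)-\sum_{v\in e}x_v\Bigr|\le CM_{j+1}\quad(e\cap A=\emptyset),\qquad\norm x_\infty\le2M_j.
\]
By~\eqref{eq:harm}, the vector $(I+T)x$ is bounded by $CB$ off $A$. On $A$ it is bounded by $CM_j$. So~\eqref{eq:G} shows that $\Pi x=G(I+T)x$ is bounded by $CB$ off $A$. The vectors $x$ and $\Pi x$ have the same sum over every cell. Thus $|y(e)|\le CB$ whenever $e$ avoids $A$.
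\end{proof}

From now on let $Z(U)=\av{\Theta\phi^U}_{w'}$. Localization supplies the boundary condition for the recursion.

\begin{lemma}\label{lem:top}
Both $E_k$ and $M_k$ are at most $(C\delta^\theta)^k$.
\end{lemma}

\begin{proof}
Call $P$ \emph{small} if $\deg P\le CLk$, $\norm P_1\le C^k$, and $|P|\le(C\delta)^k$ on $\cG_{\tau_1}$. Expand $\ee^{Q_{w'}-Q_w}$ into monomials and apply Proposition~\ref{prop:loc} to each. The expansion costs a factor of at most $\exp(\Lambda^r\varepsilon n)\le\ee^k$. Therefore
\begin{equation}\label{eq:small}
|\av{P\phi^U}_{w'}|\le(C\delta^\theta)^k\qquad\text{if $P$ is small and }|U|\le rk+rL.
\end{equation}

Applying $\phi_v\partial_v$ does not change the coefficient of $\phi^V$. So for $v\notin U$,
\[
Z(U)=\sum_{e\ni v,\ e\cap U=\emptyset}w'_eZ(U\cup e)+\av{\phi^U\vartheta_k'(X^L)\,\phi_v\partial_v(X^L)}_{w'}.
\]
Since $\vartheta'_k(y)=(2k+1)\binom{2k}k(y(1-y))^k$, the polynomial $\vartheta_k'(X^L)$ is small by~\eqref{eq:cut}. This bounds $E_k$.

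Now fix disjoint cells $g_1,\dots,g_k$ with union $A$. Obtain $\Theta_0$ from $\Theta$ by setting the variables of $A$ to zero. On $\TT_2$ this changes $X$ by at most $C\kappa\le\tau_1$, so $\Theta-\Theta_0$ is small by~\eqref{eq:cut}. By~\eqref{eq:small}, it remains to bound $\langle\Theta_0\prod_i(\phi^{g_i}-1)\rangle_{w'}$.

Write $Q_{w'}=Q_0+\sum_{v\in A}\phi_vp_v+Q_2$, according as a cell meets $A$ in zero, one, or several vertices. Extracting coefficients in the variables of $A$ only, we find that this bracket equals $\av{\Theta_0P\phi^A}_{w'}$, where
\[
P=\sum_{S\subseteq A}\bigl([\phi^S]\ee^{Q_2}\bigr)\prod_{i=1}^kP_i(S),\qquad
P_i(S)=\begin{cases}1-p^{g_i}&\text{if }S\cap g_i=\emptyset,\\-p^{g_i\setminus S}&\text{otherwise.}\end{cases}
\]
We have $\norm{p_v}_1\le2$ and $\norm{Q_2}_1\le C\kappa k$. Thus $\deg P\le r^2k$, $\norm P_1\le C^k$, and $|P|\le C^k$ on $\TT_2$.

Let $\phi\in\cG_{\tau_1}$ have witness $\chi'$. If $\chi'\not\sim\one$, then $|\Theta_0(\phi)|\le(8\delta)^k$. If $\chi'\sim\one$, then $|\Theta_0(\phi)|\le2$, and Lemma~\ref{lem:sep}(1) provides a trivial $\lambda$ with $|\psi_v(\chi')-\bar\lambda_v|\le C\sqrt{\tau_1}$ for all $v$. In that case
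\[
|p_v(\phi)-\bar\lambda_v|\le C(\sqrt{\tau_1}+\kappa+\varepsilon).
\]
As $\lambda^{g_i}=1$, we get $|P_i(S)|\le\delta(C/\delta)^{|S\cap g_i|}$. It follows that
\[
|P(\phi)|\le\delta^k\exp\bigl((C/\delta)^r\norm{Q_2}_1\bigr)\le(2\delta)^k.
\]
So $\Theta_0P$ is small, and~\eqref{eq:small} bounds $M_k$.
\end{proof}

\begin{lemma}\label{lem:decay}
For $1\le j\le k$ we have $M_j\le(Cj/n)^{j/r}M_0+\ee^{-k}$.
\end{lemma}

\begin{proof}
Let $\rho=1/(4C_1)$ and
\[
b_j=M_0\prod_{i=1}^j\Bigl(\frac{ri}{\rho n}\Bigr)^{1/r}+\rho^j\ee^{-k}\qquad(0\le j\le k).
\]
Let $1\le j<k$. Since $\kappa$ is small, we have $b_{j+1}\le\rho b_j$, and $(j/n)b_i\le\rho b_j$ for $\max(0,j-r)\le i\le j$. Since $\delta$ is small, Lemma~\ref{lem:top} gives $C_12^jE_j\le b_j/2$ and $M_k\le b_k$. Also $M_0\le b_0$. If $\lambda=\max_jM_j/b_j$ exceeded one, it would be attained at some $1\le j<k$. Lemma~\ref{lem:rec} would then give $\lambda\le\lambda/2+1/2$, a contradiction.
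\end{proof}

To identify $Z$ to second order, we construct an approximate solution of the same equations. Put
\[
R_{uv}=\sum_{|S|\ge2,\ u,v\notin S}(-1)^{|S|+1}w'(S\cup u)\,w'(S\cup v).
\]
By Assumption~\ref{ass:pair}, $\sum_u|R_{uv}|\le C/n$. Define
\[
m(\{u,v\})=(I-G-R)_{uv}\quad(u\ne v),\qquad m(S)=(-1)^{|S|}w'(S)\quad(|S|\ge3).
\]
The vector $\xi_v=\sum_{e\ni v}w'_e\sum_{S\subseteq e,|S|\ge2}m(S)$ lies in $H^+$. Set $m(\{v\})=-(G\xi)_v$ and
\[
f(U)=\sum_{\emptyset\ne S\subseteq U}m(S).
\]
Then $|m(S)|\le C/n$ for all nonempty $S$, and $\sum_{e\ni v}w'_ef(e)=0$ for all $v$.

\begin{lemma}\label{lem:second}
For balanced $U$ with $|U|\le r^2$,
\[
|Z(U)-Z(\emptyset)(1+f(U))|\le C(n^{-2}M_0+\ee^{-k}).
\]
\end{lemma}

\begin{proof}
We first check that the function $1+f$ has $E_{2r}\le Cn^{-2}$. Let $U$ be balanced with $|U|\le2r^2$, and let $v\notin U$. The cells through $v$ that meet $U$ have absolute weight at most $C/n$. By inclusion--exclusion, and up to an error of $Cn^{-2}$, the quantity $\sum_{e\ni v,\,e\cap U=\emptyset}w'_e(1+f(U\cup e))-1-f(U)$ equals
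\[
\sum_{\emptyset\ne S\subseteq U}\Bigl((-1)^{|S|}w'(S\cup v)+\sum_{e\ni v,\ e\cap U=\emptyset}w'_e\sum_{\emptyset\ne S'\subseteq e}m(S\cup S')\Bigr).
\]
We sort the terms into three groups, again up to errors of $Cn^{-2}$.

\begin{itemize}
\item If $|S|\ge2$, the term with $S'=\{v\}$ cancels $(-1)^{|S|}w'(S\cup v)$.
\item If $S=\{u\}$, the terms with $|S'|=1$ sum to $((I+T)(I-G-R))_{vu}$. This is $(T+I-\Pi-R)_{vu}$, because $TR$ has entries at most $Cn^{-2}$. The terms with $|S'|\ge2$ and $v\notin S'$ sum to $R_{vu}$. Together with $-T_{vu}$, these leave $(I-\Pi)_{vu}$. The sum of this over $u\in U$ is zero, since $U$ is balanced.
\item In every other term, $S''=S'\setminus\{v\}$ is nonempty and $S_0=S\cup(S'\cap\{v\})$ has at least two elements. For fixed $S_0$, the sum is at most $C\sum_{S''}w(S''\cup v)\,w(S''\cup S_0)$, where $S''$ is disjoint from $S_0$. The first factor is at most $C/n$, and the second sums to at most $C/n$.
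\end{itemize}
This proves the claim.

Now apply Lemma~\ref{lem:rec} to $\tilde Z=Z-Z(\emptyset)(1+f)$, marking its quantities with tildes. Let $\omega=n^{-2}M_0+\ee^{-k}$. Then $\tilde M_0=0$ and $\tilde E_{2r}\le C\omega$. Since $f$ has degree at most $r$ in $1_U$, we have $\tilde M_{2r}=M_{2r}\le C\omega$ by Lemma~\ref{lem:decay}. Downward induction gives $\tilde M_j\le C\omega+Cn^{-1}\max_{i\le2r}\tilde M_i$ for all $j\le2r$. Hence all these $\tilde M_j$ are at most $C\omega$, and so is $|\tilde Z(U)|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prin}]
Join $J$ to $w$, and then $w$ to $w'$, by line segments. The arrays on the first segment are admissible, and those on the second are perturbations of $w$. So Lemma~\ref{lem:second} applies at every point $w_t$ of the path, with the same polynomial $\Theta$.

Along the path, $\dot w(v)=0$ for all $v$, and $\tr\dot T=0$. Therefore
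\begin{equation}\label{eq:dF}
\frac d{dt}\log\cF(w_t)=\frac12\tr\bigl(\dot T(I-G)\bigr)+\sum_{|S|\ge3}(-1)^{|S|}\dot w(S)\,w_t(S).
\end{equation}
By~\eqref{eq:G}, this has modulus at most $\frac Cn\sum_e|\dot w_e|$. Since $\cF(J)=1+O(n^{-1})$, both assertions about $\log\cF$ follow.

As $|\tr(\dot TR)|\le C/n$, the right side of~\eqref{eq:dF} equals $\sum_e\dot w_ef(e)+O(n^{-1})$. Lemma~\ref{lem:second} then gives
\[
\frac d{dt}\av\Theta_{w_t}=\sum_e\dot w_e\av{\Theta\phi^e}_{w_t}=\Bigl(\frac d{dt}\log\cF(w_t)+O(n^{-1})\Bigr)\av\Theta_{w_t}+O(n\ee^{-k}).
\]
For the array $J$ we have $\Delta=n(1-\Re X)$, so every witness for $\cG_{\tau_1}$ is equivalent to $\one$. Hence $1-\Theta$ is small, and~\eqref{eq:small} gives $\av\Theta_J=1+O(\ee^{-k})$. Gr\"onwall's inequality, applied to $\av\Theta_{w_t}/\cF(w_t)$, yields $\av\Theta_{w'}=\cF(w')(1+O(n^{-1}))$.

In particular $M_0\le C$. Now~\eqref{eq:diff} follows from Lemma~\ref{lem:decay} for $j\ge r$, and from Lemma~\ref{lem:second} for $j<r$.
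\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}
Approximate characters behave like the words of a locally correctable code: $\chi_v$ can usually be read off from a random cell through $v$. We adapt the chains of queries introduced by Kothari and Manohar~\cite{KM1,KM2}, together with the tensor power matrices of~\cite{KdW,BrG}.

We use two standard facts, in which the $g_i$ are independent standard Gaussians. First, $d\times d$ matrices satisfy
\[
\E\Bigl\lVert\sum_ig_iA_i\Bigr\rVert\le\Bigl(2\log(2d)\sum_i\norm{A_i}^2\Bigr)^{1/2},
\]
by~\cite[Theorem 4.1.1]{Tro}. Second, a finite $\rho$-separated subset $\mathcal Y$ of Euclidean space satisfies Sudakov's inequality $\rho\sqrt{\log|\mathcal Y|}\le C\,\E\max_{y\in\mathcal Y}\sum_ig_iy_i$; see~\cite[Section 7.4]{Ver}.

\begin{proof}[Proof of Proposition~\ref{prop:count}]
If $r$ is odd, add a part whose coordinate is uniform and independent of the others, and extend each $\chi$ by $1$. This preserves admissibility, $\Delta$ and $X$. So we may assume $r=2s+2$. Let $m$ be an even integer in $[\log n,\log n+2]$, and let $q=\lceil(mn^{s-1})^{1/s}\rceil$.

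\emph{Step 1: chains.} Choose $u_0\in V_1$ uniformly. For $t=1,\dots,m$, choose a cell $e_t\ni u_{t-1}$ with probability $w_{e_t}$, and let $u_t$ be its other vertex in $V_1\cup V_2$. For $1\le j\le s$, let $a_{tj}$ and $b_{tj}$ be its vertices in $V_{2j+1}$ and $V_{2j+2}$. For $u,v\in V_1$ put
\[
\xi(\chi)=\prod_{t,j}(\chi_{a_{tj}}\chi_{b_{tj}})^{(-1)^t},\qquad f_{uv}(\chi)=n^2\,\E\bigl[\xi(\chi);\,u_0=u,\ u_m=v\bigr].
\]
By telescoping, $|\xi(\chi)-\chi_{u_0}\bar\chi_{u_m}|\le\sum_t|\chi^{e_t}-1|$. The right side has mean at most $m\sqrt{2\Delta(\chi)/n}$. The $V_1\times V_2$ block of $T$ has bounded Hilbert--Schmidt norm, and its second singular value is at most $1-\gamma$. So the law of $(u_0,u_m)$ is within $o(1)$ of uniform in total variation. Therefore
\begin{equation}\label{eq:decode}
\sum_{u,v}|f_{uv}(\chi)-\chi_u\bar\chi_v|=o(n^2)\qquad\text{if }\Delta(\chi)\le n/\log^3n.
\end{equation}

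\emph{Step 2: matrices.} Let $\Omega$ be the set of tuples $\omega=(\omega_{tji})$ with $t\le m$, $j\le s$, $i\le q$ and $\omega_{tji}\in V_{2j+1}\cup V_{2j+2}$. Then $\log|\Omega|=msq\log(2n)\le C\ell_n$.

Given the chain, generate a pair $(\omega,\omega')$ as follows. For each $(t,j)$, choose an index $i$ uniformly and put $\omega_{tji}=a_{tj}$ and $\omega'_{tji}=b_{tj}$. Make all other entries independent and uniform, and equal in $\omega$ and $\omega'$. Define $\Omega\times\Omega$ matrices by
\[
A_{uv}(\omega,\omega')=n^2|\Omega|\,\mathbb P(u_0=u,\,u_m=v,\,\omega,\,\omega').
\]
Let $y$ equal $\chi$ on the odd parts and $\bar\chi$ on the even parts, and put $Y(\omega)=\prod_{t,j,i}y(\omega_{tji})^{(-1)^t}$. Then $Y(\omega)\overline{Y(\omega')}=\xi(\chi)$, so $f_{uv}(\chi)=|\Omega|^{-1}Y^\top A_{uv}\bar Y$.

\emph{Step 3: row sums.} For a tuple $\mathbf a$ of vertices from distinct parts among $V_3,V_5,\dots,V_{2s+1}$, let $W_{\mathbf a}(u,u')=w(\{u,u'\}\cup\mathbf a)$. If some entry of $\mathbf a$ lies in an even part, let $W_{\mathbf a}=0$. The sum of row $\omega$ of $A_{uv}$ is $n(P_1\cdots P_m)_{uv}$, where
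\[
P_t=(2n/q)^s\sum_{i_1,\dots,i_s}W_{(\omega_{t1i_1},\dots,\omega_{tsi_s})}.
\]
These matrices go alternately from $V_1$ to $V_2$ and back. For uniform $\omega$ they are independent.

Let $x$ be a nonnegative row vector. Group pairs of index tuples by the set $I\subseteq[s]$ on which they agree, and let $\mathbf a_I$ run over $\prod_{j\in I}V_{2j+1}$. For $p=1,2$ this gives
\[
\E\norm{xP_t}_p^2\le\sum_{I\subseteq[s]}(2n/q)^{|I|}\sum_{\mathbf a_I}\norm{xW_{\mathbf a_I}}_p^2.
\]
For $I\ne\emptyset$ the inner sum is at most $(C_0/n)\norm x_p^2$. When $p=1$, this holds because the numbers $\norm{xW_{\mathbf a_I}}_1$ are at most $(C_0/n)\norm x_1$ and sum to $\norm x_1$. When $p=2$, it follows from Cauchy--Schwarz, because the column sums of $W_{\mathbf a_I}$ are at most $C_0/n$. Since $(2n/q)^s\le2^sn/m$, we obtain
\[
\E\norm{xP_t}_1^2\le(1+C/m)\norm x_1^2,\qquad\E\norm{xP_t}_2^2\le\frac{C_0}n\norm x_1^2+\frac Cm\norm x_2^2.
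\]
By iteration, each row of $P_1\cdots P_m$ has expected squared Euclidean norm at most $C/n+(C/m)^m\le C/n$.

Hence, under the law of Step~2, the sum of row $\omega$ of $A_{u_0u_m}$ has mean $\sum_{u,v}\E(P_1\cdots P_m)_{uv}^2\le C$. By symmetry, the same holds for the sum of column $\omega'$.

\emph{Step 4: packing.} Let $K'$ be a large constant. Obtain $A'_{uv}$ from $A_{uv}$ by setting to zero the rows and columns whose sums exceed $K'$. Then $\norm{A'_{uv}}\le K'$. Put $f'_{uv}(\chi)=|\Omega|^{-1}Y^\top A'_{uv}\bar Y$. By Markov's inequality, $\sum_{u,v}|f'_{uv}-f_{uv}|\le Cn^2/K'$ for every $\chi$. The matrix inequality gives
\[
\E\sup_\chi\Bigl|\sum_{u,v}g_{uv}f'_{uv}(\chi)\Bigr|\le\E\Bigl\lVert\sum_{u,v}g_{uv}A'_{uv}\Bigr\rVert\le CK'n\sqrt{\ell_n}.
\]
Repeat the construction with each part in the role of $V_1$, and concatenate the results into a vector $f'(\chi)\in\mathbb C^{rn^2}$.

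If $\chi\not\sim\chi'$, then on some part $V_i$ the mean of $\bar\chi\chi'$ has modulus at most $(1-c_0)^{1/r}$. On that part,
\[
\sum_{u,v\in V_i}|\chi_u\bar\chi_v-\chi'_u\bar\chi'_v|\ge\bigl(1-(1-c_0)^{2/r}\bigr)n^2.
\]
For large $K'$, it now follows from~\eqref{eq:decode} that the elements of $\cX$ with defect at most $n/\log^3n$ have images under $f'$ that are $n^2/C$-separated in $\ell^1$. They are therefore $n/C$-separated in $\ell^2$. Sudakov's inequality, applied to real and imaginary parts, bounds their number by $\exp(C\ell_n)$.
\end{proof}

\end{document}
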